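# The Cones over Which Every Minimal Facial Reduction Sequence Is Longest

Claude

*Autonomous unpublished manuscript*

**Abstract**

A facial reduction (FR) sequence is minimal if none of its steps can be replaced by a step that leaves a larger face. Hu showed that minimal FR sequences are always longest in linear programming, but not in semidefinite programming. We determine all closed pointed convex cones over which minimal FR sequences are always longest. They are the strictly convex cones, and the cones in which no face can be mapped linearly onto an open planar sector together with its apex. Cones of the second kind have at most countably many faces, but need not be polyhedral. Among cones with finitely many facets, which include all semialgebraic cones, only the strictly convex and the polyhedral cones remain.

We obtain three further results for a closed pointed cone $K$. If $K$ has finitely many facets, then the maximum singularity degree (MSD) equals the implicit problem singularity for all feasible systems over $K$ exactly when $K$ is polyhedral. If $K$ is facially exposed, then minimal FR sequences over $K\times K$ are always longest exactly when $K$ is polyhedral. Finally, for every fixed non-polyhedral $K$ with finitely many facets and every $\varepsilon\in(0,1)$, approximating MSD over $K^N$ within a factor $N^{1-\varepsilon}$ is NP-hard.

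**Key Words:** conic program, facial reduction, maximum singularity degree, implicit problem singularity, Jordan–Dedekind chain condition, polyhedral cone

## 1 Introduction

Consider a feasible system of linear equations over a closed pointed convex cone $K$. If the system has no solution in the relative interior of $K$, the *Facial Reduction Algorithm (FRA)* of Borwein and Wolkowicz [2] passes to smaller and smaller faces of $K$ until it has one. The number of steps depends on the choices made along the way. Its smallest value is the *singularity degree (SD)*, which governs Sturm's error bound for *semidefinite programming (SDP)* [13].

Its largest value is the *maximum singularity degree (MSD)*. Im and Wolkowicz [7] introduce it together with the *implicit problem singularity (IPS)*, the number of equations that become redundant during the FRA. Im [6] proves that $\mathrm{SD}\le\mathrm{MSD}\le\mathrm{IPS}$ over any closed convex cone. Bounds on MSD have since been used to determine the worst-case singularity degree of relaxations of binary programs [5].

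Hu [4] studies the greedy way of making an FR sequence long, which is to take a *minimal* step each time. For *linear programming (LP)*, he proves that every minimal FR sequence is longest, that each minimal step creates exactly one redundant equation, and that MSD equals IPS and is computable in polynomial time. For SDP, he gives minimal FR sequences of different lengths and proves that computing MSD is NP-hard. This leads to the question studied here.

*Over which cones is every minimal FR sequence a longest one?*

The question turns out to ask which cones have the following property: in each linear image, all maximal chains of faces have the same length. Two lines of earlier work are related. Mirkil [11] shows that a closed convex cone is polyhedral if and only if all its two-dimensional projections are closed, and Klee [9] gives further characterizations by projections and sections. Barker [1] and Labardini-Fragoso, Neumann-Coto and Takane [10] study cones whose own face lattice is modular, and strictly convex cones are a separate case there too. We also note that Ito and Lourenço [8, Theorem 7] compute the longest chain of faces for strictly convex cones and for cones with countably many extreme rays, two classes that reappear below. We are not aware of earlier work that imposes the chain condition on all linear images.

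We answer the question with no assumption on $K$ beyond its being closed and pointed. In order of appearance, our results for such cones are the following.

- Every step of every minimal FR sequence creates exactly one redundant equation if and only if $K$ is *sector-free*, meaning that no face of $K$ has an open planar sector with its apex as a linear image (Theorem 3.1).
- Every minimal FR sequence is longest if and only if $K$ is strictly convex or sector-free (Theorem 3.2). This is the main result.
- If $K$ has finitely many facets, then sector-free means polyhedral, and $\mathrm{MSD}=\mathrm{IPS}$ holds for all systems only in that case (Corollary 3.1).
- The cones whose powers all have the greedy property are characterized. The facially exposed ones are polyhedral (Theorem 4.1).
- For each fixed non-polyhedral $K$ with finitely many facets, MSD over $K^N$ is NP-hard to approximate within $N^{1-\varepsilon}$ (Theorem 4.2). This covers products of three-dimensional second-order cones and products of exponential cones.

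Section 2 fixes the notation and collects basic facts about faces. Section 3.1 translates FR sequences into chains of faces, and Section 3.2 treats sector-free cones. Section 3.3 settles the critical case of dimension four. Section 3.4 completes the classification, and Section 3.5 specializes it to cones with finitely many facets. Sections 4.1 and 4.2 deal with product cones and with complexity.

## 2 Notation and Preliminaries

All vector spaces are real and finite-dimensional. A *convex cone* contains $0$ and need not be closed. Linear maps and functionals on a cone $C$ are defined on $\operatorname{span}C$, and $\operatorname{ri}C$ is the relative interior. The letter $K$ always denotes a closed pointed convex cone. "Countable" includes finite.

A *face* of $C$ is a convex cone $G\subseteq C$ such that $x,y\in C$ and $x+y\in G$ imply $x,y\in G$. A functional $w$ *exposes* $G$ if $w\ge0$ on $C$ and $G=C\cap\ker w$. The cone is *facially exposed* if all its faces are exposed. A *maximal face* is a maximal proper face, and a *facet* is a face of codimension one.

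The *length* of a chain of faces is its number of strict inclusions, and $h(C)$ is the largest such length. We call $C$ *graded* if all maximal chains of faces have the same length. We call $C$ *gap-free* if, for every face $H$ of $C$, each maximal face of $H$ is a facet of $H$. A graded cone $K$ is gap-free if and only if $h(K)=\dim K$. The cone $K$ is *strictly convex* if its proper faces have dimension at most one, or equivalently if $h(K)\le2$.

The first two facts are standard, see [12, Sections 9, 11 and 18].

**Fact 2.1.** *Let $C$ be a convex cone. Every face $G$ satisfies $G=C\cap\operatorname{span}G$, and the faces of $G$ are the faces of $C$ contained in $G$. The relative interiors of the faces partition $C$. Every proper face lies in a proper exposed face, so maximal faces are exposed.*

**Fact 2.2.** *The cone $K$ is generated by its extreme rays, and some functional is positive on $K\setminus\{0\}$. If $A$ is linear and $K\cap\ker A=\{0\}$, then $A(K)$ is closed and pointed.*

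**Fact 2.3.** *Let $A$ be a linear map on a convex cone $C$.*

1. *The preimage $C\cap A^{-1}(H')$ of a face $H'$ of $A(C)$ is a face of $C$, and taking preimages preserves strict inclusions.*
2. *If $G$ is a face of $C$ with $\ker A\subseteq\operatorname{span}G$, then $H\mapsto A(H)$ is a bijection from the faces of $C$ containing $G$ to the faces of $A(C)$ containing $A(G)$. It preserves inclusions and codimensions.*

*Proof.* The first item is immediate. For the second, let $H\supseteq G$ be a face, and let $x,y\in C$ satisfy $A(x+y)\in A(H)$. Then $x+y\in C\cap\operatorname{span}H=H$, so $x,y\in H$. Hence $A(H)$ is a face with preimage $H$. Its dimension is $\dim H-\dim\ker A$. □

We write $C/z$ and $C/G$ for the images of $C$ in the quotients by $\mathbb Rz$ and $\operatorname{span}G$, and we put $\pm C:=C\cup(-C)$. If $z\in\operatorname{span}K\setminus\pm K$, then $K/z$ is closed and pointed. If $H$ is a face of $K$ with $\dim H\ge2$, then there exists $z\in\operatorname{span}H\setminus\pm H$, and such a $z$ lies outside $\pm K$ by Fact 2.1.

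**Fact 2.4.** *A convex cone has countably many facets. Hence a gap-free cone has countably many faces.*

*Proof.* Fix $x_0\in\operatorname{ri}C$. For each facet $G$, the set $\operatorname{ri}G+(0,\infty)x_0$ is open in $\operatorname{span}C$. These sets are pairwise disjoint. Indeed, $g+sx_0=g'+s'x_0$ with $s>s'$ would give $g'\in\operatorname{ri}C$, so $s=s'$ and $g=g'$. In a gap-free cone, every face is reached by passing to a facet finitely many times. □

**Fact 2.5.** *If $\dim K=3$, then each nonzero point of $K$ lies in at most two two-dimensional faces.*

This says that a point of a planar convex body lies on at most two of its edges.

A *system over $K$* consists of a linear map $A:\operatorname{span}K\to\mathbb R^m$ and a vector $b\in\mathbb R^m$ such that

$$F:=\{x\in K\mid A(x)=b\}\neq\emptyset. \tag{1}$$

The FRA starts with $K_1:=K$ and repeats the following *FR step*.

1. Find $y\in\mathbb R^m$ with $b^Ty=0$ such that $w:=y^TA(\cdot)$ is nonnegative and not identically zero on $K_i$. Stop if there is none.
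2. Set $K_{i+1}:=K_i\cap\ker w$.

A complete run $K_1\supsetneq\cdots\supsetneq K_{d+1}$ is an *FR sequence* of length $d$. The smallest and largest lengths are $\mathrm{SD}(F)$ and $\mathrm{MSD}(F)$. As in [4], a step is *minimal* if no step from $K_i$ yields a face strictly containing $K_{i+1}$. A sequence is *minimal* if all its steps are.

The $i$-th step *creates* $\dim A(K_i)-\dim A(K_{i+1})$ *redundant equations*. We denote the total by

$$\mathrm{IPS}(F):=\dim A(K)-\dim A(K_{d+1}).$$

When $A$ is surjective, this is the implicit problem singularity of [6, 7]. In general, equations that are redundant from the start are not counted.

## 3 Minimal FR Sequences over a General Cone

### 3.1 FR Sequences as Chains of Faces

The FRA can be followed in the image $A(K)$. This viewpoint is due to Drusvyatskiy, Pataki and Wolkowicz [3] for one step, and to Wang and Wolkowicz [14, Theorem 3.7] in general. We need its form for minimal sequences.

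**Lemma 3.1.** *For a system (1), let $C:=A(K)$, and let $C_b$ be the smallest face of $C$ containing $b$. The minimal FR sequences are exactly the preimages of the chains*

$$C=C_1\supsetneq\cdots\supsetneq C_{d+1}=C_b$$

*in which each $C_{i+1}$ is a maximal face of $C_i$. Moreover, $\mathrm{MSD}(F)$ is the largest length of such a chain, and $\mathrm{IPS}(F)=\dim C-\dim C_b$.*

*Proof.* Suppose $K_i$ is the preimage of a face $C_i$ containing $b$, so that $A(K_i)=C_i$. A vector $y$ defines an FR step if and only if it exposes a proper face $C_{i+1}$ of $C_i$ containing $b$. In that case $K_{i+1}$ is the preimage of $C_{i+1}$.

By Fact 2.1, such a face exists if and only if $C_i\ne C_b$, and the inclusion-maximal ones are the maximal faces of $C_i$ containing $b$. Finally, any chain of faces from $C$ to $C_b$ can be refined to one of the stated form. □

**Definition 3.1.** *The cone $K$ is a* Jordan–Dedekind (JD) cone *if, for every system over $K$, every minimal FR sequence is a longest FR sequence.*

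**Lemma 3.2.** *The cone $K$ is JD if and only if all its linear images are graded. The faces and the closed pointed linear images of a JD cone are JD.*

*Proof.* For $b=0$, the chains in Lemma 3.1 are the maximal chains of faces of $A(K)$. So the images of a JD cone are graded. Conversely, suppose $A(K)$ is graded. Appending one fixed maximal chain of faces of $C_b$ shows that all chains in Lemma 3.1 have the same length. The claim about closed pointed images follows.

Let $H$ be a face of a JD cone $K$, and let $A$ be a linear map on $\operatorname{span}H$. After enlarging the target space, extend $A$ to $\operatorname{span}K$ without changing its kernel. By Fact 2.3, $A(H)$ is a face of the graded cone $A(K)$, so it is graded. □

It is not enough for $K$ itself to be graded. The cone $\mathbb S^3_+$ of positive semidefinite matrices of order three is graded, but it is not JD by [4, Example 3.1].

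### 3.2 Sector-Free Cones

For a nonempty interval $I\subseteq\mathbb R$, possibly unbounded, define

$$S_I:=\{(s,st)\mid s>0,\ t\in I\}\cup\{0\}.$$

These are the nonzero convex cones in $\mathbb R^2$ whose first coordinate is positive except at the origin. The cone $S_I$ is closed if and only if $I$ is compact.

An *open sector* is a cone linearly isomorphic to $S_I$ with $I$ open. It has dimension two, it is not closed, and its only proper face is $\{0\}$.

**Definition 3.2.** *The cone $K$ is* sector-free *if no face of $K$, including $K$ itself, has an open sector as a linear image.*

Polyhedral cones are sector-free, since the images of their faces are closed. Mirkil's criterion forbids a planar image from missing any boundary ray. Definition 3.2 only forbids missing both.

**Lemma 3.3.** *If a convex cone $C$ has a maximal face $G$ of codimension at least two, then $C$ has an open sector as a linear image.*

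*Proof.* By Fact 2.3, the only proper face of $C':=C/G$ is $\{0\}$. By Fact 2.1, $C'=\operatorname{ri}C'\cup\{0\}$, and some functional $p$ is positive on $\operatorname{ri}C'$. Since $\dim C'\ge2$, there is a functional $q$ independent of $p$. The map $(p,q)$ is onto $\mathbb R^2$, hence open. So $(p,q)(C')=S_I$ with $I$ open. □

The next result determines the range of validity of [4, Theorem 4.2].

**Theorem 3.1.** *For a closed pointed convex cone $K$, the following are equivalent.*

1. *$K$ is sector-free.*
2. *Every linear image of $K$ is gap-free.*
3. *For every system over $K$, each step of each minimal FR sequence creates exactly one redundant equation.*

*In this case $K$ is JD, $K$ has countably many faces, and $\mathrm{MSD}(F)=\mathrm{IPS}(F)$ for every system over $K$.*

*Proof.* Every face of $A(K)$ is the image of a face of $K$. So item 1 implies item 2 by Lemma 3.3. Item 2 implies item 3 by Lemma 3.1.

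Suppose $A(H)$ is an open sector for a face $H$. Extend $A$ to $\operatorname{span}K$ without changing its kernel. Then $A(H)$ is a face of $A(K)$. A maximal chain through $A(H)$ gives a minimal FR sequence for $b=0$ whose last step creates two redundant equations. So item 3 implies item 1.

Under item 3, every minimal FR sequence has length $\mathrm{IPS}(F)$. Countability follows from item 2 and Fact 2.4. □

**Example 3.1.** Define the planar convex bodies

$$D_1:=\operatorname{conv}\big(\{(0,0)\}\cup\{(1/k,1/k^2)\mid k=1,2,\dots\}\big),\qquad D_2:=\operatorname{conv}\big(D_1\cup\{(-1,0)\}\big).$$

Let $K(D_j)\subseteq\mathbb R^3$ be the cone generated by $D_j\times\{1\}$. These cones are not polyhedral, but their proper faces are.

By Fact 2.2, a non-closed linear image of $K(D_j)$ is isomorphic to the cone generated by $D_j-a$ for some $a\in D_j$. Near any $a\ne(0,0)$, the body $D_j$ coincides with a polygon. So, up to isomorphism, the only non-closed images are

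$$S_{(0,1]}\ \text{ for }j=1,\qquad\{(s,t)\mid t>0\}\cup\{(s,0)\mid s\le0\}\ \text{ for }j=2. \tag{2}$$

Neither is an open sector. Thus both cones are sector-free.

### 3.3 Cones of Dimension Four

We show that no JD cone satisfies

$$\dim K=4\quad\text{and}\quad h(K)=3. \tag{3}$$

Throughout this section, suppose that $K$ is such a cone. Call its two-dimensional faces *edges*. Since $K$ is graded, a face $H$ is maximal if and only if $h(H)=2$. So the maximal faces are the edges and the facets, and every facet is strictly convex.

**Lemma 3.4.** *Every edge of $K$ meets every facet in a nonzero point. The spans of any two edges have a common nonzero point.*

*Proof.* Let $G$ be an edge, and let $H$ be an edge or a facet with $G\cap H=\{0\}$. We claim that

$$\operatorname{span}G+\operatorname{span}H\ne\operatorname{span}K. \tag{4}$$

Suppose not. Let $p$ expose $G$, let $u$ expose $H$, and choose $q$ with $\ker p\cap\ker q=\operatorname{span}G$. Put $A:=(p,q,u)$ and $C:=A(K)$.

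The face of $C$ exposed by the first coordinate is the ray $A(G)=\mathbb R_+(0,0,1)$. Its preimage is the maximal face $G$, so $A(G)$ is maximal by Fact 2.3. Hence $C$ has a maximal chain of length two.

The proper face exposed by the third coordinate is $A(H)$. It has dimension two, because $(p,q)$ maps $\operatorname{span}H$ onto $\mathbb R^2$. It is closed and pointed, because $p>0$ on $H\setminus\{0\}$. So it has an extreme ray, and $h(C)\ge3$. This contradicts Lemma 3.2 and proves (4).

If $H$ is a facet, then (4) gives $G\subseteq K\cap\operatorname{span}H=H$, which is impossible. If $H$ is an edge, then (4) says that the two spans have a common nonzero point. □

We will use the following consequence twice. Let $G_1,G_2$ be distinct edges. Their spans meet in a line $\ell$ and generate a hyperplane $\Pi$. Then every edge $G$ satisfies

$$\ell\subseteq\operatorname{span}G\quad\text{or}\quad G\subseteq\Pi. \tag{5}$$

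Indeed, $\operatorname{span}G$ contains nonzero vectors $a_i\in\operatorname{span}G_i$ for $i=1,2$. They are either proportional and span $\ell$, or independent and span $\operatorname{span}G$.

**Lemma 3.5.** *The cone $K$ has a facet $H$, and $K=H+\mathbb R_+y$ for some $y$.*

*Proof.* Suppose first that there is no facet. Then the edges cover the relative boundary of $K$. Choose two edges, with $\ell$ and $\Pi$ as above. Some edge $G_3$ is not contained in $\Pi$, and (5) gives $\Pi\cap\operatorname{span}G_3=\ell$. The span of an edge contained in $\Pi$ meets $\operatorname{span}G_3$ nontrivially, so it also contains $\ell$. Hence the span of every edge contains $\ell$.

For $x\in\operatorname{ri}K$, the line $x+\ell$ is not contained in $K$, so it meets some edge $G$. Then $x\in K\cap\operatorname{span}G=G$, a contradiction.

So $K$ has a facet $H$. Let $w$ expose it. Call $z\in\operatorname{span}H\setminus\pm H$ *admissible* if it lies in the span of no other facet. By Fact 2.4, the spans of the other facets meet $\operatorname{span}H$ in countably many planes. Let $v$ be a functional on $\operatorname{span}H$ that is positive on $H\setminus\{0\}$. If $\ker v$ is none of these planes, then it meets each of them in a line, and so it contains an admissible vector. In particular, admissible vectors exist. We continue in three steps.

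*Step 1. For admissible $z$, the cone $K/z$ is simplicial.* This cone is closed, pointed, graded and three-dimensional, and $H/z$ is a two-dimensional face of it. Hence all its maximal faces have dimension two.

Let $G'\ne H/z$ be one of them. Its preimage $G$ is an edge or a facet other than $H$. If $G$ were a facet, then $\dim G'=2$ would force $z\in\operatorname{span}G$. So $G$ is an edge. By Lemma 3.4, $G'$ contains one of the two extreme rays of $H/z$. By Fact 2.5, there are at most two such faces $G'$. Thus a compact cross-section of $K/z$ is bounded by at most three segments, and it is a triangle.

Let $G_1,G_2$ be the edges of $K$ lying over the two maximal faces other than $H/z$. Their intersection is a ray $\mathbb R_+y_z$ not contained in $H$. We normalize by $w(y_z)=1$. Then

$$K\subseteq H+\mathbb R_+y_z+\mathbb Rz. \tag{6}$$

*Step 2. The vector $y_z$ does not depend on $z$.* Fix one admissible $z$, with edges $G_1,G_2$, and put $y:=y_z$. Since every $y_{z'}$ generates the intersection of two edges, it suffices to show that every edge contains $y$.

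Write $G_i\cap H=\mathbb R_+x_i$. The hyperplane generated by $G_1$ and $G_2$ is $\Pi=\operatorname{span}\{x_1,x_2,y\}$. The cone $H\cap\Pi$ has dimension two, and its extreme rays are $\mathbb R_+x_1$ and $\mathbb R_+x_2$.

Suppose an edge $G$ does not contain $y$. Then $y\notin\operatorname{span}G$, so $G\subseteq\Pi$ by (5). By Lemma 3.4, $G\cap H$ is an extreme ray of $K$. It lies in $H\cap\Pi$, so we may assume that it is $\mathbb R_+x_1$. Now $G$, $G_1$ and $H\cap\Pi$ are three distinct two-dimensional faces of the three-dimensional cone $K\cap\Pi$, and they all contain $x_1$. This contradicts Fact 2.5.

*Step 3. We have $K=H+\mathbb R_+y$.* Let $x\in K$ and $f:=x-w(x)y$. By (6) and Step 2, $f\in H+\mathbb Rz$ for every admissible $z$.

Suppose $f\notin H$. The functionals $v$ on $\operatorname{span}H$ that are positive on $H\setminus\{0\}$ and negative at $f$ form a nonempty open set. So one of them has a kernel different from the countably many planes above, and this kernel contains an admissible $z$. Then $v\ge0$ on $H+\mathbb Rz$, which contradicts $v(f)<0$. □

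**Lemma 3.6.** *No JD cone satisfies (3).*

*Proof.* Write $K=H+\mathbb R_+y$ as in Lemma 3.5, and choose $a\in\operatorname{span}H\setminus\pm H$. Consider the linear map that fixes $\operatorname{span}H$ and sends $y$ to $a$. Its kernel $\mathbb R(y-a)$ meets $K$ only at $0$. So its image $C:=H+\mathbb R_+a$ is closed, pointed, graded and three-dimensional.

The cone $C/a=H/a$ is closed, pointed and two-dimensional. The preimage in $C$ of one of its extreme rays is a proper face containing $a$ and a point outside $\mathbb Ra$. Hence $h(C)=3$. So $C$ is gap-free and has countably many faces.

Now let $x\in\operatorname{ri}H$. Since $-a\notin H$, there is $t>0$ such that $x':=x-ta$ lies on the relative boundary of $H$. We have $x'\ne0$ because $a\notin H$. As $H$ is strictly convex, $\mathbb R_+x'$ is a maximal face of $H$. A functional $v$ exposing it satisfies $v(a)=v(x)/t>0$, so $v$ also exposes $\mathbb R_+x'$ in $C$.

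The points $x$ and $x'$ have the same image in $H/a$, and these images fill a two-dimensional open set as $x$ varies. So $C$ has uncountably many extreme rays, a contradiction. □

### 3.4 The Classification

**Lemma 3.7.** *A JD cone that is not strictly convex is gap-free.*

*Proof.* We prove $h(K)=n:=\dim K$ by induction on $n$. Since $h(K)\ge3$, the case $n=3$ is clear, and the case $n=4$ is Lemma 3.6. Let $n\ge5$.

We first show that $h(K)\ge n-1$. Take a maximal face $H$ with $\dim H\ge2$, exposed by $w$. If $\dim H\ge3$, choose $z\in\operatorname{span}H\setminus\pm H$. If $\dim H=2$, choose $z\in\ker w\setminus\operatorname{span}H$. In both cases $w(z)=0$ and $z\notin\pm K$. So $K/z$ is a JD cone in which $w$ exposes a proper face of dimension at least two. By induction and Fact 2.3, $h(K)\ge h(K/z)=n-1$.

Suppose $h(K)=n-1$, and let $G$ be a maximal face. Then $G$ is JD and $h(G)=n-2\ge3$. By induction, $\dim G=n-2$. Choose $z\in\operatorname{span}G\setminus\pm G$. By Fact 2.3, $G/z$ is a maximal face of the JD cone $K/z$, of codimension two and of dimension $n-3\ge2$. So $K/z$ is neither strictly convex nor gap-free. This contradicts the induction hypothesis. □

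**Theorem 3.2.** *Let $K$ be a closed pointed convex cone. Every minimal FR sequence of every system over $K$ is longest if and only if $K$ is strictly convex or sector-free.*

*Proof.* Sector-free cones are JD by Theorem 3.1. If $K$ is strictly convex, then every linear image $C$ has $h(C)\le2$ by Fact 2.3. Since $C$ has a largest and a smallest face, it is graded. So $K$ is JD.

Conversely, let $K$ be JD and not strictly convex. By Lemma 3.7 and Fact 2.4, $K$ has countably many faces. Suppose that $S:=(p,q)(H)$ is an open sector for some face $H$. Since $S$ is not closed, Fact 2.2 gives a nonzero point of $H$ at which $p$ and $q$ vanish.

Let $u$ be positive on $H\setminus\{0\}$, and put $C:=(p,q,u)(H)$. This cone is closed and pointed, and it is graded by Lemma 3.2. It contains the ray $R:=\mathbb R_+(0,0,1)$ and projects onto $S$, so it has dimension three.

The ray $R$ is the preimage of the face $\{0\}$ under the projection $C\to S$, and it spans the kernel of that projection. By Fact 2.3, $R$ is a maximal face of $C$. As $C$ is graded, $h(C)=2$. Hence each of the uncountably many boundary rays of $C$ is a face. Their preimages in $H$ are distinct faces of $K$, a contradiction. □

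So, apart from strictly convex cones, minimal FR sequences are always longest only for the reason found in LP: each minimal step creates exactly one redundant equation.

### 3.5 Cones with Finitely Many Facets

The cones in Example 3.1 have infinitely many facets. A semialgebraic cone has only finitely many, possibly none. Indeed, the unit normals of its facets form a semialgebraic set that is countable by Fact 2.4, hence finite. The same argument applies to cones definable in any o-minimal expansion of the real field, such as the exponential cone and the $p$-norm cones.

**Lemma 3.8.** *If $K$ has finitely many facets and is not polyhedral, then $K$ has an open sector as a linear image.*

*Proof.* Otherwise, by Lemma 3.3, every maximal face is a facet. Let $w_1,\dots,w_k$ expose the facets. For $x\in\operatorname{span}K\setminus K$, a segment from $\operatorname{ri}K$ to $x$ leaves $K$ through a facet, so $w_i(x)<0$ for some $i$. Hence $K=\{x\mid w_1(x),\dots,w_k(x)\ge0\}$ is polyhedral. □

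**Corollary 3.1.** *Let $K$ be a closed pointed convex cone with finitely many facets.*

1. *$K$ is JD if and only if it is polyhedral or strictly convex.*
2. *$\mathrm{MSD}(F)=\mathrm{IPS}(F)$ for every system over $K$ if and only if $K$ is polyhedral.*

*Proof.* By Lemma 3.8, $K$ is sector-free if and only if it is polyhedral. Theorem 3.2 now gives item 1, and Theorem 3.1 gives the "if" part of item 2. If $K$ is not polyhedral, choose $A$ such that $A(K)$ is an open sector, and let $b=0$. By Lemma 3.1, $\mathrm{MSD}(F)=1$ and $\mathrm{IPS}(F)=2$. □

For example, a single second-order cone is JD. In dimension at least three, its product with $\mathbb R_+$ is not. The exponential cone is not JD either.

## 4 Maximum Singularity Degree for Product Cones

### 4.1 Minimal FR Sequences for Products

Conic programs usually involve many copies of a cone, so we now ask when all powers of $K$ are JD. The answer involves the following condition on a convex cone $C$:

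$$\text{if }S_I\text{ is a linear image of a face of }C,\text{ then }I\text{ is compact.} \tag{7}$$

**Lemma 4.1.** *Let $C$ be a facially exposed convex cone, not necessarily closed, with $C\cap(-C)=\{0\}$. If $C$ satisfies (7), then $C$ is polyhedral.*

*Proof.* We use induction on $\dim C$, the case $\dim C\le1$ being clear. The proper faces of $C$ satisfy the hypotheses. So does $C/G$ for each nonzero face $G$, by Fact 2.3 and because a functional exposing a face $H\supseteq G$ vanishes on $\operatorname{span}G$. Hence all these cones are polyhedral. Let $p$ expose $\{0\}$, and put $B:=\{x\in C\mid p(x)=1\}$.

We claim that $B$ coincides with a polyhedron near each of its points. Let $x\in B$, and let $G$ be the face with $x\in\operatorname{ri}G$. The cone $T$ generated by $C-x$ equals $C+\operatorname{span}G$, which is polyhedral because $C/G$ is. So finitely many points of $C-x$ generate $T$. Their convex hull with $0$ lies in $C-x$ and is a neighborhood of $0$ in $T$. Hence $C$ coincides with $x+T$ near $x$, and the claim follows.

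For every functional $q$ we have $(p,q)(C)=S_{q(B)}$, so $q(B)$ is compact by (7). In particular, $B$ is bounded.

Suppose $\bar x\in\operatorname{cl}B\setminus B$. Then $\bar x$ lies on the relative boundary of $\operatorname{cl}B$, so it minimizes over $\operatorname{cl}B$ some functional $q$ that is not constant on $B$. Since $q(B)$ is compact, the set $B_0:=\{x\in B\mid q(x)=q(\bar x)\}$ is nonempty. It generates a proper face of $C$, so it is closed. Let $x$ be the point of $B_0$ nearest to $\bar x$. The segment $[x,\bar x]$ lies in $\operatorname{cl}B$. By the claim, its points near $x$ lie in $B$, hence in $B_0$. This contradicts the choice of $x$.

So $B$ is compact. By the claim, it has finitely many extreme points, and $C$ is polyhedral. □

**Theorem 4.1.** *For a closed pointed convex cone $K$, the following are equivalent.*

1. *$K\times K$ is JD.*
2. *$K$ satisfies (7).*
3. *$K^N$ is sector-free, and hence JD, for every $N\ge1$.*

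*If $K$ is facially exposed, then these conditions hold if and only if $K$ is polyhedral.*

*Proof.* Suppose item 2 fails, so that $(p,q)(H)=S_I$ for a face $H$ and a non-compact interval $I$. If $I$ is open, then the face $H\times\{0\}$ has an open sector as an image. Otherwise $I$ contains exactly one endpoint $c$. Replacing $q$ by $q-cp$ or $cp-q$, we may assume $I=[0,\beta)$ with $0<\beta\le\infty$. Then

$$(x,x')\mapsto\big(p(x)+p(x'),\ q(x)-q(x')\big)$$

maps the face $H\times H$ onto the open sector $S_{(-\beta,\beta)}$. In both cases $K\times K$ is not sector-free. It is not strictly convex either, since $K\times\{0\}$ is a proper face of dimension at least two. By Theorem 3.2, item 1 fails.

Suppose item 2 holds, and let a linear map send a face of $K^N$ onto $S_I$. This face is a product $H_1\times\cdots\times H_N$ of faces of $K$, so $S_I$ is the sum of the images of the factors. Each of these images lies in $S_I$. It is therefore $\{0\}$ or a cone $S_J$, and $J$ is compact by (7). So $S_I$ is finitely generated and is not an open sector. This proves item 3, which implies item 1.

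Polyhedral cones satisfy (7), so the last statement follows from Lemma 4.1. □

Example 3.1 shows that both the product and facial exposedness are needed in the last statement. The cone $K(D_1)$ is facially exposed, non-polyhedral and JD. The non-polyhedral cone $K(D_2)$ satisfies (7), because the origin is not exposed in the second cone of (2). So all its powers are sector-free. Their faces $K(D_2)\times\mathbb R^k_+$ are non-polyhedral sector-free cones of every dimension at least three.

### 4.2 NP-hardness

Fix a non-polyhedral cone $K$ with finitely many facets. By Lemma 3.8 and a change of coordinates in $\mathbb R^2$, we can fix functionals $p,q$ such that

$$(p,q)(K)=S_I,\quad\text{where }I\text{ is open and }[-3,3]\subseteq I. \tag{8}$$

For $K=\mathbb S^2_+$, which is isomorphic to the three-dimensional second-order cone, we can take $p(X)=X_{11}$ and $q(X)=X_{12}$. In the following problem, $K$, $p$ and $q$ are fixed and are not part of the input.

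MAXIMUM SINGULARITY DEGREE over $K$ (MSD-$K$)

INSTANCE: A positive integer $d$, and matrices $P,Q\in\mathbb Z^{m\times N}$ defining the system

$$\sum_{j=1}^N\big(P_{ij}\,p(x_j)+Q_{ij}\,q(x_j)\big)=0\quad(i=1,\dots,m),\qquad(x_1,\dots,x_N)\in K^N.$$

QUESTION: Is the MSD of this system at least $d$?

Let $G:=K\cap\ker p$. By (8), both $p$ and $q$ vanish on $G$, and

$$\lambda p+\mu q\ge0\text{ on }K\quad\Longrightarrow\quad\lambda\ge3|\mu|. \tag{9}$$

Such a functional is zero if $\lambda=0$. If $\lambda>0$, then it exposes $G$, because $I$ is open.

Consequently, every face in an FR sequence is a product of copies of $K$ and $G$. We call a block $x_j$ *active* while its factor is $K$, and *removed* afterwards. A combination of the equations is an FR step if and only if it is nonnegative on each active block and nonzero on at least one. It removes exactly the active blocks on which it is nonzero.

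We reduce from the independence number $\alpha$ of a graph $\Gamma=(V,E)$ with $n$ vertices. From Hu's reduction [4, Theorem 3.3] we borrow the idea of equations that become useful only after a first phase of choices. The use of tuples is the standard product device for amplifying a gap.

Fix an integer $t\ge1$. There is a block $x_v$ for each $v\in V$, a block $x_\sigma$ for each $\sigma\in V^t$, and an *edge block* $x_{e,\sigma}$ for each $e\in E$ and $\sigma\in V^t$. Let $c(v,\sigma)$ be the number of occurrences of $v$ in $\sigma$. The system $F(\Gamma,t)$ is

$$\begin{aligned}
p(x_v)+\sum_{\sigma}c(v,\sigma)\,p(x_\sigma)+\sum_{e\ni v}\sum_{\sigma}p(x_{e,\sigma})&=0&&(v\in V),\\
p(x_\sigma)+\sum_{e}q(x_{e,\sigma})&=0&&(\sigma\in V^t).
\end{aligned}$$

Combining these equations with multipliers $y_v$ and $z_\sigma$ gives the following functionals.

| block | functional |
|---|---|
| $x_v$ | $y_v\,p$ |
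| $x_\sigma$ | $(y_{\sigma_1}+\cdots+y_{\sigma_t}+z_\sigma)\,p$ |
| $x_{e,\sigma}$ with $e=\{a,b\}$ | $(y_a+y_b)\,p+z_\sigma\,q$ |

**Lemma 4.2.** *The system $F=F(\Gamma,t)$ satisfies $\mathrm{SD}(F)=1$ and $\mathrm{MSD}(F)=n+\alpha^t$.*

*Proof.* The multipliers $y=\mathbf 1$, $z=0$ remove all active blocks. So $\mathrm{SD}(F)=1$, and an FR sequence ends exactly when no block is active.

Let $J$ be an independent set of size $\alpha$. Use the equations indexed by $v\notin J$, one at a time. This removes all edge blocks, and leaves active the blocks $x_v$ with $v\in J$ and $x_\sigma$ with $\sigma\in J^t$. Next use the equations indexed by $\sigma\in J^t$, and then those indexed by $v\in J$, again one at a time. This is an FR sequence of length $n+\alpha^t$.

For the upper bound, say that the FRA is in *state* $T\subseteq V$ if the active blocks are

$$x_v\ \ (v\in T),\qquad x_\sigma\ \ (\sigma\in T^t),\qquad x_{e,\sigma}\ \ (e\subseteq T,\ \sigma\in V^t).$$

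The initial state is $V$. Every step from state $T$ has $y_v\ge0$ for $v\in T$. If $z=0$, then the step leads to the state $\{v\in T\mid y_v=0\}$, which is a proper subset of $T$.

Given an FR sequence, consider its longest initial run of steps with $z=0$. This run ends in some state $T$ after at most $n-|T|$ steps. We distinguish two cases.

- Suppose $T$ is independent. Then $|T|+|T|^t$ blocks are active. So the total length is at most $n+|T|^t\le n+\alpha^t$.

- Suppose $T$ contains an edge. Then there is a next step, and it has $\zeta:=\max_\sigma|z_\sigma|>0$. By (9), $y_a+y_b\ge3\zeta$ for every edge $\{a,b\}\subseteq T$. Hence $T':=\{v\in T\mid y_v\le\zeta\}$ is independent, and $|T'|\le|T|-1$. The step removes all active edge blocks, all $x_v$ with $v\in T\setminus T'$, and all $x_\sigma$ with $\sigma\in T^t\setminus(T')^t$. So the total length is at most
$$(n-|T|)+1+|T'|+|T'|^t\le n+\alpha^t.$$

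This proves the upper bound. □

**Theorem 4.2.** *Let $K$ be a fixed closed pointed convex cone that has finitely many facets and is not polyhedral. Then MSD-$K$ is NP-hard. For every $\varepsilon\in(0,1)$, it is also NP-hard to approximate the MSD of its instances within a factor $N^{1-\varepsilon}$. Both statements hold for systems of singularity degree one.*

*Proof.* For fixed $t$, the system $F(\Gamma,t)$ can be built in polynomial time, and it has $N\le3n^{t+2}$ blocks. Lemma 4.2 with $t=1$ gives the first statement.

Zuckerman [15] proves that, for every $\delta\in(0,1)$, approximating $\alpha$ within a factor $n^{1-\delta}$ is NP-hard. Fix $t\ge8/\varepsilon$, and let $n\ge6$. By Lemma 4.2,

$$\alpha^t\le\mathrm{MSD}(F(\Gamma,t))\le2n\,\alpha^t.$$

So an approximation of MSD within $N^{1-\varepsilon}$ yields an approximation of $\alpha$ within

$$\big(2nN^{1-\varepsilon}\big)^{1/t}\le(6n^3)^{1/t}\,n^{1-\varepsilon}\le n^{1-\varepsilon+4/t}\le n^{1-\varepsilon/2}.$$

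This proves the second statement. □

The exponent is best possible, since $1\le\mathrm{MSD}(F)\le N\dim K$ whenever at least one FR step is needed.

In contrast, let $K$ be a fixed rational polyhedral cone. Then $\mathrm{MSD}=\mathrm{IPS}$ over $K^N$ by Theorem 3.1. For rational data, this number is computed in polynomial time by finding the minimal face with linear programming and then computing two ranks. Thus, among cones with finitely many facets, the contrast found in [4] between LP and SDP is a contrast between polyhedral and non-polyhedral cones.
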